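# Dequantizing Quantum Q-Learning without a Bounded Transition Density: Upper and Lower Bounds in the Number of Data Uploads

Claude

*Autonomous unpublished manuscript*

## Abstract

Rodriguez-Grasa, Jerbi, Sanz and Sweke recently gave sufficient conditions under which kernelized Fitted Q-Iteration dequantizes quantum Q-learning from uniform state-action samples. One condition is a polynomial bound on the transition density. We study its removal on the state space $[0,1]^d$, keeping the conditions that the kernel weights decay polynomially and that the Bellman targets have kernel norm at most $G$.

If each state coordinate is encoded with a fixed finite spectrum, polynomially many samples still suffice, independently of $d$. If each coordinate is uploaded by $N$ Pauli rotations with a fixed angle range below $2\pi$, every learner needs $G^{\Omega(\log N)}$ samples in the worst case. This holds when $N$ is large, $G$ exceeds a fixed power of $N$, and $d\ge\log G$. Fitted Q-Iteration matches the exponent up to a constant factor when the weights decay with a sufficiently large power. If the angle range may shrink with $d$, the lower bound becomes exponential. The upper bounds rest on a dimension-free inequality between the maximum of a trigonometric polynomial on a box, its $L^2$ norm there, and the $\ell_r$ quasi-norm of its coefficients, $r<1$.

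## 1 Introduction

A parameterized quantum circuit (PQC) with Hamiltonian data encoding computes a trigonometric polynomial whose frequencies are fixed by the encoding [2]. Surrogate-based dequantization uses this fact to replace the training of the circuit by kernel regression over the same frequencies [3, 4].

Rodriguez-Grasa, Jerbi, Sanz and Sweke [1] carried this program over to reinforcement learning with uniform state-action samples. They show that kernelized Fitted Q-Iteration (FQI) learns a near-optimal policy from polynomially many samples under three main conditions. The kernel weights must decay polynomially. The Bellman targets must have small norm in the reproducing kernel Hilbert space (RKHS). Finally, all transition densities must be bounded by a polynomial $p_{\max}$.

The first two conditions have counterparts in supervised learning. The third has none, and it is severe. On a continuous state space it excludes every environment with a deterministic move, a terminal state or a reset to a fixed state. Even a uniform reset into a cube of half the side length has $p_{\max}=2^d$. The theorem of [1] is therefore silent about quantum advantage in these environments.

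We show that the need for this condition depends on the data encoding. Take the state space $[0,1]^d$, keep the other two conditions, and let $G$ bound the norms of the targets. With a fixed encoding per coordinate, the density condition can be deleted. With $N$ Pauli uploads per coordinate, at a fixed angle range below $2\pi$, deleting it costs $G^{\Omega(\log N)}$ samples, for large $N$ up to a small power of $G$ and $d\ge\log G$. Under sufficiently fast polynomial decay, this exponent has the right order. With an angle range of $\pi/d$ and $d$ uploads, the cost is exponential in $d$.

Section 2 discusses earlier work, Section 3 fixes the setting, and Section 4 poses the question. Section 5 states the bounds and sketches their proofs, and Section 6 draws the consequences for dequantization. Full proofs are in the appendices.

## 2 Distribution Shift in Surrogate-Based Dequantization

As in [1], Bob trains a PQC, and Alice, who has a classical computer, tries to come within $\epsilon$ of the best loss in his model class. Her regressions are accurate on average over uniform states, whereas the environment may move to atypical ones. There are two standard ways to bridge this gap.

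### 2.1 Bounded Densities vs Uniform Error Bounds

The first is to bound the density of the visited distributions, following Munos and Szepesvári [5]. Long, Han and E [6] do so for kernels, as does [1]. Without such a bound, slow spectral decay can cause a curse of dimensionality [6, 7]. Recent smoothness-based guarantees for deterministic dynamics have exponents that depend on the state dimension [8].

The second is to make the regression accurate at every point. Chen, Long and Wu [9] reduce this to comparing the $L^\infty$ and $L^2$ norms on the RKHS ball. They evaluate the comparison from the spectrum in cases such as periodic kernels on the torus and dot-product kernels on the sphere. Bounds for general spaces involve a Christoffel function, which must then be estimated [10].

For PQC kernels the comparison is easy if every rotation sweeps one full period, since the Fourier features are then orthogonal. Such an encoding, however, cannot distinguish opposite faces of the cube. With a shorter sweep, the Gram matrix of the features can be exponentially ill-conditioned in $d$.

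Two lines of work overcome related obstacles. Dimension-free Remez inequalities [11, 12] apply to polynomials of bounded total degree, which weight decay does not imply. Noisy population recovery [13, 14] gives dimension-free stability for sparse functions on the Boolean cube, and is the closest relative of our Theorem 5.3(a). Our proof is different, although splitting off a popular value of one coordinate recalls partial identification [13].

### 2.2 Our Contribution

> *On the cube, with Pauli encodings of a fixed angle range below $2\pi$ and at most polynomially many uploads, the polynomial guarantee of [1] survives removal of the density bound if and only if the number of uploads per coordinate is bounded.*

The new ingredients are the inequality of Theorem 5.3 and the functions showing its exponent to be sharp. The reductions from learning to a comparison of norms follow the standard pattern found in [7, 9].

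## 3 Preliminaries

### 3.1 Reinforcement Learning

We consider Markov decision processes (MDPs) with state space $\mathcal S=[0,1]^d$, a finite set $\mathcal A$ of actions encoded as bit strings, rewards in $[-1,1]$ with mean $\bar R$, and discount $\gamma\in(0,1)$. Put $V=1/(1-\gamma)$, and let $\Pi$ denote clipping to $[-V,V]$. The optimal action-value function $Q^*$ is the fixed point of

$$(TQ)(s,a)=\bar R(s,a)+\gamma\,\mathbb E_{s'\sim P(s,a)}\max_{a'}Q(s',a').$$

The learner receives independent tuples $(s,a,R,s')$ with $z=(s,a)$ uniform. The loss of a policy $\hat\pi$ is $\mathcal L(\hat\pi)=\mathbb E_z|Q^*(z)-Q^{\hat\pi}(z)|$. Since losses are nonnegative, $\mathcal L(\hat\pi)\le\epsilon$ places Alice within $\epsilon$ of Bob's best model.

The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ of a function refer to the uniform probability measure on its domain. Logarithms are natural.

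### 3.2 PQC-Inspired Kernels

The frequency set is $\tilde\Omega=F^d\times\tilde\Omega_{\mathcal A}$. Here the finite symmetric set $F\subset\mathbb R$ is the spectrum of one state coordinate, and $\tilde\Omega_{\mathcal A}$ comes from the action encoding. If each $s_j$ enters through $N$ gates $e^{-i\Delta s_j\sigma/2}$, with $\sigma$ a Pauli operator, then [2]

$$F=F_{N,\Delta}:=\Delta\cdot\{-N,\dots,N\}.$$

We call $N$ the number of *uploads* and $\Delta$ the *angle range*.

A weighting is an even function $w:\tilde\Omega\to(0,\infty)$. List its values, one for each pair $\pm\omega$, as $w_{(0)}\ge w_{(1)}\ge\cdots$, and put $\|w\|^2=\sum_iw_{(i)}^2$. The kernel of [1] is

$$K_w(z,z')=\sum_{\omega\in\tilde\Omega}\nu_\omega e^{i\langle\omega,z-z'\rangle},\qquad \nu_0=\frac{w(0)^2}{\|w\|^2},\qquad \nu_\omega=\frac{w(\omega)^2}{2\|w\|^2}\quad(\omega\ne0).$$

It satisfies $K_w(z,z)=1$. Its RKHS $\mathcal H$ has squared norm $\|h\|_{\mathcal H}^2=\min\sum_\omega|c_\omega|^2/\nu_\omega$, where the minimum is over expansions $h(z)=\sum_\omega c_\omega e^{i\langle\omega,z\rangle}$ on $\mathcal S\times\mathcal A$. If $w$ is a matrix product state (MPS), the kernel can be evaluated in time polynomial in the size of that representation [4].

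### 3.3 The Algorithm

We use the algorithm of [1], with our own choice of its parameters.

**Algorithm 1 (kernelized FQI).** Set $\hat Q_0=0$. For $k=1,\dots,K$:

1. Draw $m$ fresh samples and set $y_i=R_i+\gamma\max_a\hat Q_{k-1}(s_i',a)$.
2. Let $h_k\in\mathcal H$ minimize $\sum_i(y_i-h(z_i))^2+\lambda^2\|h\|_{\mathcal H}^2$.
3. Set $\hat Q_k=\Pi h_k$.

Return the greedy policy $\pi_K$ of $\hat Q_K$.

## 4 The Question

The density condition of [1] requires $P(\cdot\mid s,a)$ to be at most $p_{\max}$ times the uniform measure for all $(s,a)$. The sample bound proved there grows polynomially with $p_{\max}$.

**Question 4.1.** For which encodings does that guarantee remain polynomial when $p_{\max}$ is unrestricted? When it does not, how many samples are needed?

## 5 Complexity Bounds without a Density Assumption

### 5.1 Assumptions

**Assumption 5.1 (weight decay).** For constants $C\ge1$ and $p>1$, we have $w_{(i)}^2/\|w\|^2\le C(i+1)^{-p}$ for all $i$.

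**Justification:** This is the decay condition of [1], and Alice chooses $w$.

**Role:** It lets the RKHS norm control $\|c\|_r=(\sum_\omega|c_\omega|^r)^{1/r}$ for some $r<1$.

**Assumption 5.2 (closure and alignment).** For every $h\in\mathcal H$, the function $T\Pi h$ lies in $\mathcal H$ and has norm at most $G$.

**Justification:** This combines the closure and alignment conditions of [1], where the norm bound is needed only for the targets met during the run. Our upper bound also uses only those targets. Our hard instances satisfy the assumption in full.

**Role:** It makes every regression problem realizable with bounded norm.

### 5.2 A Dimension-Free Inequality

Call $\theta\in(0,1)$ *admissible* for $(F,r)$ if, for every $d$ and every $f(s)=\sum_{\omega\in F^d}c_\omega e^{i\langle\omega,s\rangle}$ on $[0,1]^d$,

$$\|f\|_\infty\le\|f\|_2^{\theta}\,\|c\|_r^{1-\theta}.\tag{1}$$

**Theorem 5.3.**

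(a) *For every finite $F\subset\mathbb R$ and every $r\in(0,1)$, an admissible $\theta$ exists.*

(b) *For every $\Delta\in(0,2\pi)$ there are $r_0\in(0,1)$ and $c_\Delta>0$ such that $\theta=c_\Delta/\log(N+1)$ is admissible for $(F_{N,\Delta},r_0)$ for all $N\ge1$.*

(c) *For every $\Delta\in(0,2\pi)$ and $r\in(0,1)$, any $\theta$ admissible for $(F_{N,\Delta},r)$ is $O_{\Delta,r}(1/\log N)$ as $N\to\infty$.*

The restriction $r<1$ is needed. The function $\prod_j\cos^2(\Delta s_j/2)$ has $\|f\|_\infty=\|c\|_1=1$ and exponentially small $L^2$ norm. The restriction $\Delta<2\pi$ in (c) is also needed. For $\Delta=2\pi$, Parseval's identity and Hölder's inequality give $\theta=2(1-r)/(2-r)$ for every $N$.

### 5.3 Complexity Bounds

**Theorem 5.4 (upper bound).** *Let Assumption 5.1 hold, let $2/(p+1)<r<1$, and let $\theta$ be admissible for $(F,r)$. There is a constant $B=B(C,p,r)$ with the following property. Given $G>0$ and $\epsilon,\delta\in(0,1)$, run Algorithm 1 with*

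$$K=\Big\lceil V\log\frac{4V^2}{\epsilon}\Big\rceil,\qquad m=\Big\lceil\frac{8}{\zeta^{2}}\log\frac{4K}{\delta}\Big\rceil,\qquad\lambda^2=m\zeta,\qquad\text{where}\quad\zeta=\frac1{|\mathcal A|}\Big(\frac{\epsilon}{4BV^2(G+V)}\Big)^{2/\theta}.$$

*For every MDP, the following holds with probability at least $1-\delta$. If the targets $T\hat Q_0,\dots,T\hat Q_{K-1}$ lie in $\mathcal H$ with norm at most $G$, as they do under Assumption 5.2, then*

$$\mathcal L(\pi_K)\le\|Q^*-Q^{\pi_K}\|_\infty\le\epsilon.$$

Neither $d$ nor $p_{\max}$ appears in this bound.

In the lower bounds, $\mathcal A=\{0,1\}$ is encoded by one rotation through the angle $\pi a$, so that $\tilde\Omega_{\mathcal A}=\{-\pi,0,\pi\}$. A learner *succeeds* on an MDP if it returns a policy of loss at most $\gamma/4$ with probability at least $2/3$.

**Theorem 5.5 (lower bounds).** *Fix $p>1$ and $\gamma\in(0,1)$. In each case below there are a weighting satisfying Assumption 5.1 with $C=1$ and two MDPs satisfying Assumption 5.2, such that any learner succeeding on both needs the stated number $n$ of samples. The weighting is a symmetric MPS of bond dimension at most $2N+3$.*

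(a) *Fix $\Delta\in(0,2\pi)$. There are $c_1,C_1,N_0>0$, depending only on $\Delta,p,\gamma$, such that for $F=F_{N,\Delta}$ with $N\ge N_0$, $G\ge N^{C_1}$ and $d\ge\log G$,*

$$n\ge G^{\,c_1\log N}.$$

(b) *For $N=d$, $\Delta=\pi/d$ and some $G=O_{p,\gamma}(d^{\max(p,2)+1})$, we have $n\ge e^{d/8}/9$.*

**Proof sketch.**

*Step 1: Reduction to one coordinate (Appendix A.1).* We split evaluation in the first coordinate into two linear functionals, chosen according to how the mass $|c_\omega|^r$ is spread over that coordinate's frequencies. If the decrease in $\ell_r$ norm pays for the increase in $L^2$ norm, induction on $d$ gives (1).

*Step 2: Choosing the split (Appendices A.2–A.4).* If one frequency dominates, we average against it, which does not increase the $L^2$ norm. Otherwise we isolate a residue class of frequencies. This gains a constant factor in $\ell_r$ and loses $O(N)$ in $L^2$, giving $\theta$ of order $1/\log N$.

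*Step 3: Learning (Appendix B).* Ridge regression has small $L^2$ error and bounded RKHS error. By (1) its error is uniformly small, and contraction of $T$ finishes the argument.

*Step 4: Hard instances (Appendix C).* On less than a full period, integer frequencies can imitate fractional ones at a constant cost per coordinate. With $\log N$ coordinates, this yields a function of norm $\mathrm{poly}(N)$ concentrated on a corner of volume $N^{-\Omega(\log N)}$. We hide the identity of the better action in that corner.

## 6 Consequences for Dequantization of Quantum Q-Learning

Fix $\Delta\in(0,2\pi)$, $\gamma$, $C$ and $p$, and take $F=F_{N,\Delta}$. Let $n^*(d,N,G)$ be the least sample size such that, for every weighting satisfying Assumption 5.1, some learner succeeds on all two-action MDPs satisfying Assumption 5.2. Put $p_0(\Delta)=2/r_0$.

**Corollary 6.1.**

1. *For fixed $N$, we have $n^*\le\mathrm{poly}(G)$ uniformly in $d$.*
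2. *If $N(d)\le\mathrm{poly}(d)$ is unbounded, then $n^*$ is not polynomially bounded in $d$ for some polynomial $G(d)$.*
3. *If $p\ge p_0(\Delta)$, then $n^*=G^{\Theta(\log N)}$ throughout the range of Theorem 5.5(a).*

*Proof.* Item 1 combines Theorems 5.3(a) and 5.4. Item 2 is Theorem 5.5(a) with a polynomial $G\ge\max(d,N^{C_1})$. For item 3, note that $r_0>2/(p+1)$, and combine Theorems 5.3(b), 5.4 and 5.5(a). ∎

When $G$ is a sufficiently large polynomial in $d$, the results read as follows.

| State encoding | Decay exponent | Worst-case samples |
|---|---|---|
| Fixed spectrum $F$ | $p>1$ | $\mathrm{poly}(d)$ |
| $N=d$, fixed $\Delta<2\pi$ | $p>1$ | at least $d^{\Omega(\log d)}$ |
| $N=d$, fixed $\Delta<2\pi$ | $p\ge p_0(\Delta)$ | $d^{\Theta(\log d)}$ |
| $N=d$, $\Delta=\pi/d$ | $p>1$ | at least $e^{\Omega(d)}$ |

**What Alice gains.** Suppose she holds an efficiently computable kernel with decaying weights and aligned targets. In the first row she matches Bob in polynomial time, whether or not transition densities exist. In the third row she does so in quasi-polynomial time, which still excludes an exponential advantage.

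**What cannot be improved.** The hard instances meet every hypothesis of the main theorem of [1] except the polynomial bound on $p_{\max}$. That hypothesis therefore cannot be removed for the full class of encodings allowed there. Nor can the dependence on it be reduced to $p_{\max}^{o(1)}$ (Remark C.3). These lower bounds are information-theoretic and apply equally to quantum learners with the same samples, so they do not establish a quantum advantage.

**What remains open.** For $1<p<p_0(\Delta)$ we have not determined the order of the exponent as $N$ grows, and we have not optimized $p_0$. The upper bound uses the product structure of the cube and is not claimed for arbitrary subsets of it. The lower bounds concern uniform samples, and a learner that chooses its own states can evade them.

## Appendix A: Proof of Theorem 5.3(a) and (b)

### A.1 Reduction to One Coordinate

Fix $x\in[0,1]$. For $\chi:F\to\mathbb C$, let the *cost* $\kappa_x(\chi)$ be the least number such that

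$$\Big|\sum_{v\in F}b_v\chi(v)e^{ivx}\Big|\le\kappa_x(\chi)\,\|g\|_2\qquad\text{for all }g(t)=\sum_{v\in F}b_ve^{ivt}.$$

Distinct exponentials are linearly independent on $[0,1]$, so costs are finite. For a probability distribution $\mu$ on $F$, write $\|\chi\|_{r,\mu}=(\mathbb E_\mu|\chi|^r)^{1/r}$.

**Lemma A.1.** *Suppose that for every $x\in[0,1]$ and every $\mu$ there are $\chi_0,\chi_1$ with $\chi_0+\chi_1=1$ and*

$$\Phi:=\sum_{j=0,1}\kappa_x(\chi_j)^\theta\,\|\chi_j\|_{r,\mu}^{1-\theta}\le1.$$

*Then $\theta$ is admissible for $(F,r)$.*

*Proof.* We use induction on $d$. For $d=0$, (1) is an equality. For $d\ge1$, take $f\ne0$ and a point $(x,y)\in[0,1]\times[0,1]^{d-1}$. Write the coefficients as $c_{v,\omega}$ with $v\in F$ and $\omega\in F^{d-1}$, and set

$$\mu(v)=\sum_\omega|c_{v,\omega}|^r\big/\|c\|_r^r.$$

Take the corresponding $\chi_0,\chi_1$ and define

$$f_j(s')=\sum_\omega\Big(\sum_vc_{v,\omega}\chi_j(v)e^{ivx}\Big)e^{i\langle\omega,s'\rangle}.$$

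Then $f(x,y)=f_0(y)+f_1(y)$. The definition of cost gives $|f_j(s')|\le\kappa_x(\chi_j)\|f(\cdot,s')\|_2$. Squaring and integrating over $s'$ gives $\|f_j\|_2\le\kappa_x(\chi_j)\|f\|_2$.

Since $t\mapsto t^r$ is subadditive, the coefficients of $f_j$ have $\ell_r$ norm at most $\|\chi_j\|_{r,\mu}\|c\|_r$. Applying the induction hypothesis to both functions yields $|f(x,y)|\le\Phi\,\|f\|_2^\theta\|c\|_r^{1-\theta}$. ∎

### A.2 Averaging Splits

Let $\Lambda\ge1$ satisfy $\|g\|_\infty\le\Lambda\|g\|_2$ for all univariate $g$ with spectrum $F$. Given $v_0\in F$ and a probability measure $\eta$ on $[0,1]$, define

$$\chi_0(v)=\int e^{i(v-v_0)(t-x)}\,d\eta(t),\qquad\chi_1=1-\chi_0.$$

The functional associated with $\chi_0$ is $g\mapsto\int g(t)e^{-iv_0(t-x)}d\eta(t)$. Its cost is at most $\kappa_0$, where $\kappa_0=1$ if $\eta$ is Lebesgue measure and $\kappa_0=\Lambda$ otherwise. The cost of $\chi_1$ is at most $2\Lambda$.

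Suppose that $\chi_0=1$ on a set of $\mu$-mass $1-\tau$ and that $|\chi_0|\le\rho<1$ elsewhere. Jensen's inequality and $|\chi_1|\le2$ give

$$\|\chi_0\|_{r,\mu}\le1-(1-\rho)\tau,\qquad\|\chi_1\|_{r,\mu}\le2\tau^{1/r}.$$

For $\theta\le1/2$ it follows that

$$\Phi\le\kappa_0^\theta\Big(1-\frac{(1-\rho)\tau}2\Big)+2\Lambda^\theta\tau^{(1-\theta)/r}.\tag{2}$$

### A.3 Proof of (a)

We may assume $|F|\ge2$. Put

$$\rho=\max_{v\ne v'}\Big|\int_0^1e^{i(v-v')t}dt\Big|<1,\qquad\beta=\frac{1+1/r}2>1.$$

Choose $\tau_0\in(0,1/3]$ with $4\tau_0^{\beta-1}\le(1-\rho)/2$. Take $\theta\le1/2$ small enough that $\Lambda^\theta\le2$ and $(1-\theta)/r\ge\beta$.

Suppose first that some $v_0$ has mass $1-\tau$ with $\tau\le\tau_0$. Use the averaging split with Lebesgue measure. By (2),

$$\Phi\le1-(1-\rho)\tau/2+4\tau^\beta\le1.$$

Otherwise there is $E\subset F$ with $\tau_0\le\mu(E)\le1-\tau_0$. Indeed, take a single point of mass at least $\tau_0$ if one exists, and if not, add points until the mass first reaches $\tau_0$. Use $\chi_0=1_E$ and $\chi_1=1_{F\setminus E}$. Both costs are at most $\Lambda'=\sup_{g\ne0}\sum_v|b_v|/\|g\|_2<\infty$. Convexity gives

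$$\Phi\le(\Lambda')^\theta\big(\tau_0^\beta+(1-\tau_0)^\beta\big).$$

The bracket is below one. Hence $\Phi\le1$ for a sufficiently small $\theta$ depending only on $F$ and $r$, and Lemma A.1 applies. ∎

### A.4 Proof of (b)

**The univariate constant is $O_\Delta(N)$.** Substitute $t=\Delta(s-1/2)$ and $y=\sin(t/2)$. The even and odd parts of $g$, as functions of $t$, have the forms $P(y)$ and $\cos(t/2)\tilde P(y)$, with $P,\tilde P$ polynomials of degree at most $2N$. Each part has $L^2$ norm at most $\|g\|_2$.

By expansion in Legendre polynomials and Cauchy–Schwarz, the maximum modulus of a polynomial of degree $D$ on an interval is at most $D+1$ times its root mean square. Moreover, $2\,dy/dt=\cos(t/2)$ lies in $[\cos(\Delta/4),1]$, and $\cos(\Delta/4)>0$. We may therefore take $\Lambda=C_\Delta N$ with $C_\Delta\ge e$.

**Isolating a residue class.** Let $q_0$ be the least power of two with $q_0\Delta\ge4\pi$, so that $q_0\ge4$. For $q\ge q_0$, let $\eta_q$ be uniform on those points $x+2\pi j/(q\Delta)$, $j\in\mathbb Z$, that lie in $[0,1]$. Their number satisfies

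$$M\ge\lfloor q\Delta/(2\pi)\rfloor\ge\max\{2,\,q\Delta/(4\pi)\}.$$

With $v_0=\Delta n_0$, the averaging split is

$$\chi_0(\Delta n)=\frac1M\sum_je^{2\pi i(n-n_0)j/q},$$

where $j$ runs over $M$ consecutive integers. This equals one if $n\equiv n_0\pmod q$. We claim that otherwise

$$|\chi_0(\Delta n)|\le\rho:=\frac{1+\cos(\Delta/12)}2.\tag{3}$$

Let $2\phi$ be the distance from $2\pi(n-n_0)/q$ to $2\pi\mathbb Z$, so that $\pi/q\le\phi\le\pi/2$. Put $L=\min\{\lfloor M/2\rfloor,\lfloor\pi/(2\phi)\rfloor\}\ge1$. Then

$$\pi/2\ge L\phi\ge\min\{M\phi/3,\pi/4\}\ge\Delta/12.$$

Complete blocks of $2L$ consecutive terms cover at least half the sum. Within each block, pair the terms at distance $L$. Each pair has a sum of modulus $2\cos(L\phi)$, which proves (3). Letting $q\to\infty$ shows that (3) also holds for Lebesgue measure whenever $n\ne n_0$.

**Choosing the split.** Fix $r_0\le1/2$, depending only on $\Delta$, with

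$$4(1-1/q_0)^{1/(2r_0)-1}\le(1-\rho)/4.$$

Take any positive $\theta\le(1-\rho)/(8\log\Lambda)$. Then $\theta\le1/2$ and $\Lambda^\theta\le e^{(1-\rho)/8}\le2$. Whenever $\tau\le1-1/q_0$, the last term of (2), with $r=r_0$, is at most $(1-\rho)\tau/4$.

If one frequency has mass at least $1/2$, take it as $v_0$ and use Lebesgue measure. Then $\Phi\le1-(1-\rho)\tau/4\le1$.

Otherwise let $\mu_q$ be the largest mass of a residue class of $n$ modulo $q$. For $q>2N$ we have $\mu_q<1/2$. Let $q\ge q_0$ be the least power of two with $\mu_q\le1/2$. If $q=q_0$, then $\mu_q\ge1/q_0$. If $q>q_0$, then $\mu_q\ge\mu_{q/2}/2>1/4\ge1/q_0$.

Use $\eta_q$ with $n_0$ in a heaviest class. Then $1/2\le\tau\le1-1/q_0$, and (2) gives

$$\Phi\le\Lambda^\theta\Big(1-\frac{(1-\rho)\tau}4\Big)\le e^{(1-\rho)/8}\Big(1-\frac{1-\rho}8\Big)\le1.$$

Lemma A.1 and $\log\Lambda=O_\Delta(\log(N+1))$ complete the proof. ∎

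## Appendix B: Proof of Theorem 5.4

**Comparing norms.** Put $t=r/(2-r)$, so that $pt>1$. For the minimizing expansion of $h\in\mathcal H$, Hölder's inequality gives

$$\|c\|_r\le\|h\|_{\mathcal H}\Big(\sum_\omega\nu_\omega^t\Big)^{1/(2t)}\le B\|h\|_{\mathcal H},\qquad B:=\Big(2C^t\sum_{i\ge1}i^{-pt}\Big)^{1/(2t)}\ge1.$$

Fixing an action multiplies the coefficients by phases and merges some of them, which cannot increase their $\ell_r$ norm. Also $\|h(\cdot,a)\|_2\le\sqrt{|\mathcal A|}\,\|h\|_2$. Hence (1) implies

$$\|h\|_\infty\le B\big(\sqrt{|\mathcal A|}\,\|h\|_2\big)^\theta\,\|h\|_{\mathcal H}^{1-\theta}.\tag{4}$$

**One regression.** Condition on the rounds before $k$. Put $g=T\hat Q_{k-1}$ and $\varphi_z=K_w(\cdot,z)$, and define

$$\Sigma=\mathbb E\,\varphi_z\otimes\varphi_z,\qquad\hat\Sigma=\frac1m\sum_i\varphi_{z_i}\otimes\varphi_{z_i},\qquad\xi=\frac1m\sum_i(y_i-g(z_i))\varphi_{z_i}.$$

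Pinelis's inequality [15, Theorem 3.5] applies to $m$ independent centered vectors of norm at most $b$ in a Hilbert space. It states that their mean has norm above $u$ with probability at most $2e^{-mu^2/(2b^2)}$.

Apply it to $\xi$ with $b=2V$, and to $\hat\Sigma-\Sigma$ in Hilbert–Schmidt norm with $b=2$. By a union bound, with probability at least $1-4Ke^{-m\zeta^2/8}\ge1-\delta$, every round satisfies

$$\|\xi\|_{\mathcal H}\le\zeta V,\qquad\|\hat\Sigma-\Sigma\|_{\rm op}\le\zeta.$$

This step makes no assumption on $g$. Now work on this event, and suppose that $g\in\mathcal H$ with $\|g\|_{\mathcal H}\le G$. The normal equations for $h=h_k-g$ read $(\hat\Sigma+\zeta)h=\xi-\zeta g$. Therefore

$$\zeta\|h\|_{\mathcal H}^2\le\langle h,(\hat\Sigma+\zeta)h\rangle\le\zeta(G+V)\|h\|_{\mathcal H}.$$

Thus $\|h\|_{\mathcal H}\le G+V$, and

$$\|h\|_2^2=\langle h,\Sigma h\rangle\le\langle h,(\hat\Sigma+\zeta)h\rangle\le\zeta(G+V)^2.$$

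Since $|g|\le V$, clipping does not increase the error. By (4),

$$\|\hat Q_k-T\hat Q_{k-1}\|_\infty\le B(G+V)(|\mathcal A|\zeta)^{\theta/2}=\frac{\epsilon}{4V^2}.$$

**Propagation.** The operator $T$ is a $\gamma$-contraction in the uniform norm, so

$$E:=\|\hat Q_K-Q^*\|_\infty\le\gamma^KV+V\cdot\frac{\epsilon}{4V^2}\le\frac{\epsilon}{2V}.$$

The greedy action is within $2E$ of optimal for $Q^*$ at every state. The Bellman equations then give $\|Q^*-Q^{\pi_K}\|_\infty\le\gamma(2E+\|Q^*-Q^{\pi_K}\|_\infty)$. Hence $\|Q^*-Q^{\pi_K}\|_\infty\le2VE\le\epsilon$. ∎

## Appendix C: Proofs of Theorem 5.5 and Theorem 5.3(c)

Decay with exponent $2$ implies decay with any smaller exponent, so we assume $p\ge2$.

### C.1 From a Concentrated Function to Two MDPs

**Lemma C.1.** *Let $f=\sum_{\omega\in F^d}c_\omega e^{i\langle\omega,s\rangle}$ be real, with $\max f=\|f\|_\infty=1$. Let $u:F^d\to(0,\infty)$ be even, and suppose that for some $S\ge1$,*

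$$|c_\omega|\le Su_\omega^2\quad\text{for all }\omega,\qquad\sum_\omega u_\omega^{2/p}\le S.$$

*Then there are a weighting satisfying Assumption 5.1 with $C=1$, and two MDPs satisfying Assumption 5.2 with $G=(6S)^{p+1}+2V$, such that success on both requires $n\ge2/(9\|f\|_2^2)$. The bond dimension of the weighting exceeds that of $u$ by at most one.*

*Proof.* **The weighting.** For $\omega\in F^d$ and $v\in\{-\pi,0,\pi\}$, set

$$w(\omega,v)=1_{(\omega,v)=0}+(6S)^{-p/2}u_\omega.$$

This is even and has the stated bond dimension. We have $1\le w(0)\le7/6$, while $w^{2/p}$ sums to at most $1/2$ over the nonzero frequencies. Thus $1\le\|w\|^2\le2$, and $w_{(i)}^{2/p}\le1/(2i)\le1/(i+1)$ for $i\ge1$. This proves Assumption 5.1.

Moreover, $\nu_0\ge1/2$ and $\nu\ge w^2/4$. Hence $\|1\|_{\mathcal H}\le\sqrt2$. Writing $(-1)^a=(e^{i\pi a}+e^{-i\pi a})/2$ and using $\sum u_\omega^2\le S^p$, we also obtain

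$$\|(-1)^af\|_{\mathcal H}^2\le2(6S)^p\sum_\omega\frac{|c_\omega|^2}{u_\omega^2}\le2(6S)^pS^{p+2}.$$

**The MDPs.** Choose a box $W\subseteq[0,1]^d$ of positive volume on which $f\ge1/2$. In both MDPs the next state is uniform on $W$, independently of everything else. In the MDP with sign $\sigma\in\{\pm1\}$, the reward takes values $\pm1$ and has mean

$$\bar R(s,a)=\tfrac\sigma2(-1)^af(s).$$

If $|Q|\le V$, then $TQ$ equals $\bar R$ plus a constant of modulus at most $V$. The two norm bounds above therefore give Assumption 5.2.

**Testing.** For any policy,

$$Q^{\hat\pi}=\bar R+\gamma V\,\mathbb E_{s\sim W,\,a\sim\hat\pi(s)}\bar R(s,a).$$

On $W$ the two MDPs have opposite optimal actions, each with gap $f(s)$. The two losses of any policy thus sum to $\gamma V\,\mathbb E_Wf>\gamma/2$. No policy has loss at most $\gamma/4$ in both, so success on both requires the two laws of the data to have total variation distance at least $1/3$.

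For $|b|\le1/2$, the relative entropy between signs with means $b$ and $-b$ is $b\log\frac{1+b}{1-b}\le4b^2$. The two laws of the data therefore have relative entropy at most $n\|f\|_2^2$. Pinsker's inequality gives $n\|f\|_2^2\ge2/9$. ∎

### C.2 A Concentrated Function with Small Norm

**Lemma C.2.** *Fix $\Delta\in(0,2\pi)$ and $t\in(0,1]$. There are $N_0,C_0$ such that the following holds for $N\ge N_0$, $k=\lceil\log N\rceil$, every integer $J\ge1$ and every $d\ge kJ$. There are a real $f$ with spectrum in $F_{N,\Delta}^d$ and an even positive $u$ of bond dimension at most $2N+1$ such that, with $S=N^{C_0J}$,*

$$\max f=\|f\|_\infty=1,\qquad\|f\|_2^2\le N^{-kJ/4},\qquad|c_\omega|\le Su_\omega^2,\qquad\sum_\omega u_\omega^t\le S.$$

*Proof.* **Step 1: a peak with fractional frequencies.** On $[0,1]^k$ let

$$g(s)=\cos^{2N}\Big(\frac{\Delta}{4k}\sum_js_j\Big)=\sum_{\ell=-N}^Nb_\ell\prod_{j=1}^ke^{i\xi_\ell\Delta s_j},\qquad\xi_\ell=\frac{\ell}{2k},\quad b_\ell=4^{-N}\binom{2N}{N+\ell}.$$

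Then $0\le g\le1=g(0)$ and $\sum_\ell b_\ell=1$. We use $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, together with $(\sum_js_j)^2\ge\sum_js_j^2$. For large $N$ these give

$$\|g\|_2^2\le\Big(\int_0^\infty e^{-N\Delta^2s^2/(8k^2)}ds\Big)^k\le\Big(\frac{3k}{\Delta\sqrt N}\Big)^k\le N^{-k/3}.$$

**Step 2: passing to integer frequencies.** We use the classical infinite-convolution cutoff [16]. Fix $h>0$ with $\Delta+2h<2\pi$. Let $\psi$ be the convolution of the indicator of $[-h/2,\Delta+h/2]$ with the law of $\sum_{j\ge1}hU_j/(4j^2)$, where the $U_j$ are independent and uniform on $[-1,1]$. Then $\psi=1$ on $[0,\Delta]$, and $\psi$ vanishes outside $[-h,\Delta+h]$.

Put $\hat\psi(y)=\frac1{2\pi}\int\psi(x)e^{-ixy}dx$. The $j$-th summand contributes to $\hat\psi(y)$ a factor of modulus at most $\min\{1,4j^2/(h|y|)\}$. This is at most $1/e$ for $j\le\sqrt{h|y|/(4e)}$. Thus, for some $A,\alpha>0$ depending on $\Delta$,

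$$|\hat\psi(y)|\le Ae^{-2\alpha\sqrt{|y|}}.\tag{5}$$

The $2\pi$-periodization of $\psi(x)e^{i\xi x}$ equals $e^{i\xi x}$ on $[0,\Delta]$ and has Fourier coefficients $\hat\psi(n-\xi)$. Define

$$E_\xi(x)=\sum_{|n|\le N}\hat\psi(n-\xi)e^{inx}.$$

For $|\xi|\le N/2$, $x\in[0,\Delta]$ and large $N$, (5) gives

$$|E_\xi(x)-e^{i\xi x}|\le A\sum_{|n|>N}e^{-2\alpha\sqrt{|n|/2}}\le e^{-\alpha\sqrt N}.$$

Let $\tilde g(s)=\sum_\ell b_\ell\prod_jE_{\xi_\ell}(\Delta s_j)$. Its spectrum lies in $F_{N,\Delta}^k$, and it is real because $E_{-\xi}=\overline{E_\xi}$. For large $N$,

$$\|\tilde g-g\|_\infty\le2ke^{-\alpha\sqrt N}\le N^{-k/6}.$$

Consequently $\max\tilde g=\|\tilde g\|_\infty\ge1/2$. The function $f_1=\tilde g/\|\tilde g\|_\infty$ satisfies $\|f_1\|_2^2\le16N^{-k/3}\le N^{-k/4}$.

**Step 3: products and weights.** First let $d=kJ$, and let $f$ be the product of $J$ copies of $f_1$ on disjoint blocks of coordinates. The first two assertions follow. Writing $\iota(j)$ for the block containing coordinate $j$, set

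$$u_{\Delta n}=\sum_{\ell\in\{-N,\dots,N\}^J}\ \prod_{j=1}^{kJ}\exp\Big(-\alpha\sqrt{|n_j-\xi_{\ell_{\iota(j)}}|}\Big).$$

This is positive, and the substitution $\ell\mapsto-\ell$ shows that it is even. It factors over the blocks, and each factor is a sum of $2N+1$ product tensors. Its bond dimension is therefore at most $2N+1$.

By (5), $|c_\omega|\le2^JA^{kJ}u_\omega^2$. By subadditivity of $y\mapsto y^t$,

$$\sum_\omega u_\omega^t\le(2N+1)^JA_t^{kJ},\qquad A_t:=\sup_{\xi\in\mathbb R}\sum_{n\in\mathbb Z}e^{-\alpha t\sqrt{|n-\xi|}}<\infty.$$

Since $k=\lceil\log N\rceil$, both prefactors are $N^{O(J)}$.

If $d>kJ$, let $f$ ignore the extra coordinates. For each of them, multiply $u$ by a factor equal to $1$ at frequency zero and to $\varepsilon>0$ elsewhere, where $(1+2N\varepsilon^t)^d\le2$. This at most doubles $\sum u_\omega^t$ and preserves the other properties. ∎

### C.3 Combining the Bounds

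*Proof of Theorem 5.5(a).* Apply Lemma C.2 with $t=2/p$, and then Lemma C.1. The resulting norm bound $(6S)^{p+1}+2V$ is at most $N^{C_1J}$ for a constant $C_1\ge2$. Given $G\ge N^{C_1}$, choose

$$J=\Big\lfloor\frac{\log G}{C_1\log N}\Big\rfloor\ge\frac{\log G}{2C_1\log N}.$$

Then $N^{C_1J}\le G$ and $kJ\le\log G\le d$. Hence

$$n\ge\tfrac29N^{kJ/4}\ge\tfrac29G^{\log N/(8C_1)}.$$

For large $N_0$ the claim follows with $c_1=1/(16C_1)$. ∎

*Proof of Theorem 5.5(b).* Let $\bar s$ be the mean of the coordinates and take $f(s)=\cos^{2d}(\pi\bar s/2)$. Its frequencies are the $2d+1$ vectors $\ell\Delta(1,\dots,1)$ with $|\ell|\le d$, and its coefficients are at most one.

Let $u$ be the indicator of these frequencies plus a sufficiently small positive constant. It has bond dimension at most $2d+2$, and Lemma C.1 applies with $S=2d+2$. By Hoeffding's inequality,

$$\|f\|_2^2\le\Pr[\bar s\le1/4]+\cos^{4d}(\pi/8)\le2e^{-d/8}.$$

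Thus $n\ge e^{d/8}/9$. ∎

*Proof of Theorem 5.3(c).* Apply Lemma C.2 with $t=r$ and $J=1$. Then $\|c\|_r\le S^{1+2/r}$, so (1) gives $1\le N^{-\theta k/8}N^{C_0(1+2/r)}$. Hence $\theta\le8C_0(1+2/r)/\log N$. ∎

**Remark C.3.** For $J=1$ and large $N$, we may take $W=[0,1/N]^k\times[0,1]^{d-k}$, because there $g\ge\cos^{2N}(\Delta/(4N))\to1$. These instances have $p_{\max}=N^k$ and $G=\mathrm{poly}(N)$, and they require $n\ge\frac29p_{\max}^{1/4}$ samples. Taking $d=N$ excludes any bound of the form $\mathrm{poly}(d,G)\,p_{\max}^{o(1)}$.
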